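# Rounded data, nearest neighbour entropy and the Gauss circle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how finely a sample must be recorded for the $k$th nearest neighbour entropy test for generalized Gaussian distributions to keep its level. Rounding to the grid $\delta\mathbb Z^m$ shifts the test statistic by an amount which we compute, with its constant, for all $m$ and $k$. The shift is governed by the mean square error in the Gauss circle problem, and for $k\ge2$ it changes sign in dimension four. In dimensions $2$, $3$ and $4$, the smallest $k$ that tolerates the coarsest grid is $k=3$.

## 1 Introduction

We study the effect of rounding on the goodness-of-fit test of Cadirci, Evans, Leonenko and Makogin (2020). Under the null hypothesis, $X_1,\dots,X_N$ are independent with the generalized Gaussian density
$$f(x)=c(m,s)\exp(-\tau\|x\|^s),\qquad x\in\mathbb R^m .$$
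Let $\rho_i$ be the distance from $X_i$ to its $k$th nearest neighbour, $V_m$ the volume of the unit ball and $\psi$ the digamma function. Up to an additive constant, the test statistic is
$$T_{N,k}=\widehat H_{N,k}-\frac ms\log\Big(\frac1N\sum_{i=1}^N\|X_i\|^s\Big),\qquad \widehat H_{N,k}=\frac1N\sum_{i=1}^N\log\big[\rho_i^mV_m(N-1)e^{-\psi(k)}\big].$$

The estimator $\widehat H_{N,k}$ goes back to Kozachenko and Leonenko (1987). For its bias, variance and consistency, see Delattre and Fournier (2017), Berrett et al. (2019) and Devroye and Györfi (2021). On the evidence of its variance, Cadirci et al. conjecture that $k=3$ is the most interesting choice.

Critical values for the test are simulated from exact samples, whereas data are recorded on a grid $\delta\mathbb Z^m$. We ask how large $\delta$ may be, and how this depends on $k$. Put $\varepsilon=N\delta^m$. One obstruction is evident: the statistic is $-\infty$ if $k+1$ observations coincide, so we need $N\varepsilon^k\to0$. This suggests that a larger $k$ always permits a coarser grid.

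There is a second obstruction, which increasing $k$ does not remove. For $k\ge3$, rounding shifts the statistic by an amount of order
$$\varepsilon^2,\qquad \varepsilon^{3/2},\qquad \varepsilon^{4/3}\log(1/\varepsilon),\qquad \varepsilon^{5/4},\qquad \varepsilon^{4/m}$$
for $m=1,2,3,4$ and $m\ge5$ respectively. A further term matters only for $m\ge16$. We deduce that the test keeps its level if and only if $\delta=o(\delta_N^*)$, where $\delta_N^*$ is as follows.

| $m$ | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
| 1 | $N^{-2}$ | $N^{-3/2}$ | $N^{-4/3}$ | $N^{-5/4}$ |
| 2 | $N^{-1}$ | $N^{-3/4}$ | $N^{-2/3}$ | as $k=3$ |
| 3 | $N^{-2/3}$ | $N^{-1/2}$ | $N^{-11/24}(\log N)^{-1/4}$ | as $k=3$ |
| 4 | $N^{-1/2}$ | $N^{-3/8}$ | $N^{-7/20}$ | as $k=3$ |
| 5 to 7 | $N^{-2/m}$ | $N^{-1/8-1/m}$ | as $k=2$ | as $k=2$ |
| 8 to 16 | $N^{-1/8-1/m}$ | as $k=1$ | as $k=1$ | as $k=1$ |
| $\ge17$ | $N^{-1/4+1/m}$ | as $k=1$ | as $k=1$ | as $k=1$ |

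If $m\ge17$ and $s\in\{1,2\}$, we prove only sufficiency. The table gives one precise sense in which $k=3$ is distinguished. We also find the value that should replace a zero distance when $k=1$. It is $\delta/(2\pi)$ on the line and $2\sqrt\pi\,\delta/\Gamma(1/4)^2$ in the plane.

Corrections of moments for rounding are due to Sheppard (1898), and its effect on classical tests was studied by Tricker (1990) and Lemeshko and Lemeshko (2021). Closest to our question are Jammalamadaka et al. (2024), who treat spacings tests on the circle for rounded data, and Kraskov et al. (2004), who recommend breaking ties between neighbours by adding noise. We analyse the statistic without added noise, for which we know of no earlier rate or threshold.

Section 2 collects results on lattice points, and Section 3 applies them to nearest neighbour distances. We prove the expansion of the statistic in Section 4 and derive the table in Section 5. Section 6 evaluates the constants, and Appendix A contains an auxiliary result on the null distribution.

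## 2 Lattice points in balls

Throughout, $m,k\ge1$, $s,\tau>0$ and $a\in(0,1]$ are fixed, $V=V_m$, and $c,C$ are positive constants. A bound with $o(1)$ in an exponent holds with any fixed positive number in its place.

Put $\|v\|_a=\max(\|v\|,a)$; later $a\delta$ will replace a zero distance. For a multi-index $\nu$ let
$$P_\nu(r)=\sum_{v\in\mathbb Z^m,\ \|v\|_a\le r}v^\nu-\int_{\|z\|\le r}z^\nu\,dz,\qquad P=P_0 .$$
Then $|P_\nu(r)|\le Cr^{m+|\nu|}$ for all $r>0$, and for $r\ge1$ the function $P$ is the error term in the $m$-dimensional circle problem. Let $r_m(j)$ be the number of $v\in\mathbb Z^m$ with $\|v\|^2=j$. We use the classical bounds
$$r_m(j)=O(j^{m/2-1+o(1)})\ \ (m\ge2),\qquad P(r)=O(r^{m-1}),\qquad P(r)=O(r^{2+o(1)})\ \ (m=4).\tag{1}$$
Define
$$K_1=\frac13,\quad K_2=\frac1{2\pi^2}\sum_{j\ge1}\frac{r_2(j)^2}{j^{3/2}},\quad K_3=\frac{16\pi^2}{63\zeta(3)},\quad K_4=\frac{16(9\sqrt2-8)\zeta(\frac12)\zeta(\frac32)^2\zeta(\frac52)}{7\pi^2\zeta(3)},$$
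$$K_m=\frac{\pi^m(1+2^{3-m})\zeta(m-2)}{12\,\Gamma(m/2)^2(1-2^{-m})\zeta(m)}\qquad(m\ge5).$$
For $m=1$, the function $P^2$ is periodic on $[1,\infty)$ with mean $K_1$. For $m\ge2$ we need the following results, which are stated in Section 1 of Hulse et al. (2018); see in particular their Remark 1.2 and Theorem 1.3.

**Theorem 1** (Cramér, 1922; Jarník, 1940; Hulse et al., 2018). Let $S(x)=\int_0^xP(\sqrt t)^2dt$. As $x\to\infty$,
$$S(x)\sim\tfrac23K_2x^{3/2}\ \ (m=2),\qquad S(x)\sim\tfrac34K_3x^2\log x\ \ (m=3),\qquad S(x)\sim\frac{K_mx^{m-1}}{m-1}\ \ (m\ge5).$$
For $m=4$ we have $S(x)=\frac23\pi^2x^3+O(x^{5/2+o(1)})$ and
$$\int_0^\infty P(\sqrt t)^2e^{-t/x}dt=4\pi^2x^3+K_4\Gamma(\tfrac52)x^{5/2}+O(x^{2+o(1)}).$$

Since $f$ is not constant, we also need a bound with polynomial weights.

**Lemma 1.** Let $\mu=\max(m-2,(m-1)/2)$. For each $\nu$, as $R\to\infty$,
$$\frac1R\int_R^{2R}P_\nu(r)^2dr=O(R^{2|\nu|+2\mu+o(1)}).$$

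*Proof.* For $m=1$ we have $P_\nu(r)=O(r^{|\nu|})$, so let $m\ge2$. Take a smooth probability density $\varphi$ supported in the unit ball, and let $F_r$ be the convolution of $z^\nu\mathbf 1\{\|z\|\le r\}$ with $R^m\varphi(Rz)$.

If $\|v\|\le r-1/R$, then $F_r(v)=v^\nu+O(R^{|\nu|-2})$. By (1), only $O(R^{m-2+o(1)})$ lattice points lie within $1/R$ of the sphere of radius $r$. Poisson summation therefore gives
$$P_\nu(r)=r^{m+|\nu|}\sum_{\xi\in\mathbb Z^m\setminus0}G(r\xi)\widehat\varphi(\xi/R)+O(R^{|\nu|+m-2+o(1)}),$$
where $G$ is a constant multiple of $\partial^\nu[\|\xi\|^{-m/2}J_{m/2}(2\pi\|\xi\|)]$. By the asymptotics of Bessel functions, $G(\xi)=\sum_\pm e^{\pm2\pi i\|\xi\|}G_\pm(\xi)$ for $\|\xi\|\ge1$, where the derivatives of $G_\pm$ of order $l$ are $O(\|\xi\|^{-(m+1)/2-l})$.

Grouping the terms with $\|\xi\|^2=j$, we can write the main term as
$$R^{|\nu|+(m-1)/2}\sum_\pm\sum_{j\ge1}e^{\pm2\pi ir\sqrt j}\,b_j^\pm(r/R).$$
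On $[1/2,3]$, the function $b_j^\pm$ and its first three derivatives are $O(w_j)$, where $w_j=r_m(j)j^{-(m+1)/4}(1+\sqrt j/R)^{-m}$. Insert a smooth majorant of $\mathbf 1_{[1,2]}(r/R)$ and integrate by parts three times. The mean square of either sum over $j$ is then at most
$$C\sum_{j,l}\frac{w_jw_l}{(1+R|\sqrt j-\sqrt l|)^{3}}\le C\sum_jw_j^2\Big(1+\frac{\sqrt j}R\Big)=O(1+R^{m-3+o(1)}),$$
by (1). ∎

Let $Z(z)=\sum_{v\ne0}\|v\|^{-z}$ and $Z_\nu(z)=\sum_vv^\nu\|v\|_a^{-z}$, so that $Z_0(z)=Z(z)+a^{-z}$. Decompose $v^\nu$ into harmonic polynomials. The theory of Epstein (1903) then shows that $Z_\nu$ continues meromorphically, with at most a simple pole at $m+|\nu|$ and polynomial growth in vertical strips. Moreover $Z(0)=-1$.

**Lemma 2.** For an integer $j\ge0$ put
$$I_{\nu,j}=\eta^{m+|\nu|}\int_0^\infty r^je^{-Vr^m}P_\nu(r/\eta)\frac{dr}r .$$
As $\eta\to0$,
$$I_{0,0}=\eta^m(Z'(0)-\log a)+O(\eta^{2m}),\qquad I_{0,j}=O(\eta^{m+j}),\qquad I_{\nu,j}=O(\eta^{m+1})\quad(\nu\ne0).$$

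*Proof.* If $|\nu|=1$, then $P_\nu=0$. Otherwise, by Mellin inversion, the lattice sum in $P_\nu$ contributes
$$\frac1{2\pi i}\int_{\operatorname{Re}z=m+|\nu|+1}\frac{\Gamma((z+j)/m)}{mV^{(z+j)/m}}\,\frac{Z_\nu(z)}z\,\eta^{m+|\nu|-z}dz .$$
Move the line to the left. The residue at $m+|\nu|$ does not depend on $\eta$. It cancels the contribution of the integral in $P_\nu$, because $I_{\nu,j}\to0$ by dominated convergence.

For $|\nu|\ge2$ we stop at $\operatorname{Re}z=1$. For $\nu=0$, the function $Z_0(z)/z$ is regular at $0$ with value $Z'(0)-\log a$. The remaining poles are at most simple and lie at $-j,-j-m,\dots$, which gives the first two statements. ∎

## 3 Nearest neighbours on a lattice

Let $Q(u)=e^{-u}\sum_{j<k}u^j/j!$. If each site of $\mathbb Z^m$ carries an independent Poisson number of points with mean $\lambda$, then the $k$th nearest point to the origin lies beyond distance $r$ with probability $Q(\lambda Vr^m+\lambda P(r))$. We expand this in powers of $P$. Lemma 2 shows that the linear term largely averages out. The quadratic term does not.

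Put $\theta=1+1/m$ for $m\le4$, and $\theta=4/m$ for $m\ge5$. Let
$$\omega(\lambda)=\begin{cases}\lambda^\theta\log(1/\lambda)&\text{if } m=3,\text{ or if } m=1\text{ and }k\le2,\\ \lambda^\theta&\text{otherwise,}\end{cases}\qquad A_1=\frac{(1-\theta)\Gamma(k-\theta)}{2\Gamma(k)}K_mV^{\theta-2},$$
except that $A_1=1/6$ for $(m,k)=(1,1)$ and $A_1=-1/6$ for $(m,k)=(1,2)$. Note that $A_1\ne0$.

**Lemma 3.** As $\lambda\to0$,
$$\frac{m\lambda^2}2\int_0^\infty Q''(\lambda Vr^m)P(r)^2\frac{dr}r=(A_1+o(1))\,\omega(\lambda)+2\lambda\,\mathbf 1\{m=4,\ k=1\}.\tag{2}$$

*Proof.* For $\theta<\max(k,2)$, direct integration gives
$$\int_0^\infty Q''(u)u^{1-\theta}du=\frac{(1-\theta)\Gamma(k-\theta)}{\Gamma(k)}.\tag{3}$$
With $S_*(u)=m\int_0^{(u/V)^{1/m}}P(r)^2dr/r$, the left side of (2) equals $-\frac12\lambda^2\int_0^\infty Q'''(u)S_*(u/\lambda)\,du$.

For $m\notin\{1,4\}$, Theorem 1 and integration by parts give $S_*(u)\sim K_m(u/V)^{2-\theta}/(2-\theta)$, with an extra factor $\log u$ if $m=3$. The claim follows from dominated convergence and (3).

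For $m=1$ we have $S_*(u)=\frac13\log u+\text{const}+o(1)$. The claim follows in the same way, since $Q''(0)$ equals $1$, $-1$ and $0$ for $k=1$, $k=2$ and $k\ge3$ respectively.

For $m=4$, put $x=(\lambda V)^{-1/2}$ and write $P(\sqrt t)^2=2\pi^2t^2+K_4t^{3/2}+E(t)$. The left side of (2) is
$$\lambda^2\int_0^\infty Q''(t^2/x^2)P(\sqrt t)^2\frac{dt}t .$$
Since $V=\pi^2/2$, the term $2\pi^2t^2$ contributes $2\lambda\int_0^\infty Q''=2\lambda\mathbf 1\{k=1\}$. By (3), the term $K_4t^{3/2}$ contributes $A_1\lambda^{5/4}$.

To treat $E$, let $\Lambda(z)=\int_0^\infty E(t)e^{-zt}dt/t$. By Theorem 1, $\int_0^yE(t)\,dt/t=O(y^{3/2+o(1)})$. Hence, in the sector $|\arg z|\le2\pi/5$, the function $\Lambda$ is bounded for $|z|\ge1$ and is $O(|z|^{-3/2-o(1)})$ as $z\to0$. On the positive axis, Theorem 1 gives $\Lambda'(z)=O(z^{-2-o(1)})$, and so $\Lambda(z)=O(z^{-1-o(1)})$. The Phragmén–Lindelöf convexity theorem, applied in the variable $\log z$, yields
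$$\Lambda(z)=O(|z|^{-17/12-o(1)})\qquad(z\to0,\ |\arg z|\le\pi/3).$$

Let $\mathcal C$ be the boundary of $\{|z|\ge1,\ |\arg z|\le\pi/3\}$, oriented upwards. Deforming the imaginary axis to $\mathcal C$ shows that $e^{-u^2}=(2i\sqrt\pi)^{-1}\int_{\mathcal C}e^{z^2/4-zu}dz$ for $u\ge0$. The function $Q''(u^2)$ is a linear combination of derivatives of $e^{-u^2}$. Thus, for some polynomial $p$,
$$\int_0^\infty Q''(t^2/x^2)E(t)\frac{dt}t=\int_{\mathcal C}p(z)e^{z^2/4}\Lambda(z/x)\,dz=O(x^{17/12+o(1)}).$$
After multiplication by $\lambda^2$, this is $o(\lambda^{5/4})$. ∎

We now let the intensity vary slowly. Define
$$a_m=e^{Z'(0)}\ \ (m\le3),\qquad a_4=e^{Z'(0)-1/2},\qquad A_0=\begin{cases}m\log(a/a_m)&\text{if }k=1\text{ and }m\le4,\\0&\text{otherwise.}\end{cases}$$
Write $\widetilde O(u)$ for $O(N^{o(1)}u)$, and put $L=\log^2N$ and $\kappa=N^{-4/(9m)}$.

**Proposition 1.** Let $0<\eta\le\eta_N\to0$ and $\lambda=\eta^m$. Let $\phi$ be a smooth real function on $\{\|z\|\le L\}$ with $\phi(0)=1+\widetilde O(\kappa\eta)$ and $\partial^\nu\phi=\widetilde O(\kappa^{|\nu|})$ for each $\nu\ne0$. Put
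$$M(r)=\int_{\|z\|\le r}\phi(z)\,dz,\qquad M^*(r)=\lambda\sum_{\eta\|v\|_a\le r}\phi(\eta v).$$
Then, uniformly in $\eta$ and $\phi$ as $N\to\infty$,
$$m\int_0^L\big[Q(M^*(r))-Q(M(r))\big]\frac{dr}r=A_0\lambda+(A_1+o(1))\,\omega(\lambda)+o(N^{-1/2}).\tag{4}$$

*Proof.* Replacing $\phi$ by its Taylor polynomial of degree $5m$ changes $M$ and $M^*$ by $O(N^{-2}r^m)$, and the integral by $O(N^{-1})$. So we may assume that $\phi=1+\sum_{|\nu|\le5m}c_\nu z^\nu$, with $c_0=\widetilde O(\kappa\eta)$ and $c_\nu=\widetilde O(\kappa)$. Then $D=M^*-M=D_0+D_1$, where
$$D_0(r)=\lambda P(r/\eta),\qquad D_1(r)=\sum_\nu c_\nu\eta^{m+|\nu|}P_\nu(r/\eta).$$
Let $\theta_0=2-2\mu/m$, so that $\theta_0=\theta$ for $m\ne4$ and $\theta_0=1$ for $m=4$. Put $\Xi=\lambda^{\theta_0}+N^{-1}$, and note that $\lambda^{\theta_0-o(1)}=\widetilde O(\Xi)$. Summing Lemma 1 over dyadic intervals gives
$$\int_0^LD_0^2\frac{dr}r=\widetilde O(\Xi),\qquad\int_0^LD_1^2\frac{dr}r=\widetilde O(\kappa^2\Xi).\tag{5}$$
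Since $M,M^*\ge cr^m$ for $\eta\le r\le L$, we have
$$Q(M^*)-Q(M)=Q'(M)D+\tfrac12Q''(M)D^2+O(e^{-cr^m}|D|^3).$$
We integrate the three terms against $m\,dr/r$. Integrals containing a factor $e^{-cr^m}$ may be extended to infinity at a cost $O(N^{-1})$.

First, $M(r)-Vr^m$ is a polynomial without constant term, whose coefficients are $\widetilde O(\kappa)$. Taylor's formula gives
$$Q'(M)=Q'(Vr^m)+e^{-Vr^m}\sum_{1\le j\le C}c'_jr^j+O(N^{-2}),\qquad c'_j=\widetilde O(\kappa).$$
Up to $O(N^{-1})$, the linear term is therefore $-mV^{k-1}I_{0,m(k-1)}/\Gamma(k)$ plus a combination of the $I_{\nu,j}$ with coefficients $\widetilde O(\kappa)$. In this combination $I_{0,0}$ occurs only with the factor $c_0$. By Lemma 2 and $\eta^{m+1}\le\lambda^{\theta_0}$, the linear term equals
$$m\lambda(\log a-Z'(0))\mathbf 1\{k=1\}+O(\lambda^{\max(k,2)})+\widetilde O(\kappa\Xi)+O(N^{-1}).$$
Here $\lambda^{\max(k,2)}=o(\omega(\lambda))$, and also $\lambda=o(\omega(\lambda))$ if $m\ge5$.

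Second, $Q''(M)=Q''(Vr^m)+\widetilde O(\kappa)$. By (5) and the Cauchy–Schwarz inequality, the quadratic term equals (2) up to $\widetilde O(\kappa\Xi)+O(N^{-1})$.

Third, $D_1=\widetilde O(\kappa)$, so $|D_1|^3$ contributes $\widetilde O(\kappa\Xi)$. In $|D_0|^3$ we bound one factor by (1) and the other two by Lemma 1. This gives $O(\lambda^{\theta+1/m-o(1)})$ for $m\ne4$ and $O(\lambda^{3/2-o(1)})$ for $m=4$. Both are $o(\omega(\lambda))$.

Finally, $\widetilde O(\kappa\Xi)=o(\omega(\lambda)+N^{-1/2})$. This is clear for $m\ne4$. For $m=4$ it follows from $N^{-1/9}\lambda\le N^{-1/90}(\lambda^{5/4}+N^{-1/2})$. ∎

## 4 A rounding correction for $T_{N,k}$

Let $Y_i$ be the point of $\delta\mathbb Z^m$ nearest to $X_i$. Let $T^\delta_{N,k}$ be the statistic computed from $Y_1,\dots,Y_N$, with neighbours counted with multiplicity, and with value $-\infty$ if some $k$th neighbour distance vanishes. Let $T^{\delta,a}_{N,k}$ be the version in which vanishing distances are replaced by $a\delta$. Put $A_2=0$ for $m\le4$, and for $m\ge5$ put
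$$A_2=\frac{(s-1)(s-2)s^2\tau^2\,\Gamma(k+2/m)}{12(m^2-4)V^{2/m}\,\Gamma(k)}\int f(x)^{1-2/m}\|x\|^{2s-4}dx .$$

**Theorem 2** (Main theorem). Suppose that $\varepsilon=N\delta^m\to0$ as $N\to\infty$. Then $T^{\delta,a}_{N,k}-T_{N,k}=b_N+o_{\mathbb P}(N^{-1/2})$, where $b_N$ is non-random and
$$b_N=A_0\,\varepsilon\int f^2+(A_1+o(1))\,\omega(\varepsilon)\int f^{1+\theta}+(A_2+o(1))\,\delta^2N^{-2/m}+o(N^{-1/2}).$$

*Proof.* We write $n=N-1$, $X=X_1$ and $Y=Y_1$, and denote by $\rho_i^*\ge a\delta$ the distances used in $T^{\delta,a}_{N,k}$. From the proof of Theorem 3 of Cadirci et al. (2020) we take the bound
$$\sup_{N>k}\mathbb E|\log(N\rho_1^m)|^p<\infty\qquad\text{for every }p>1\text{ and }k\ge1.\tag{6}$$

**Step 1: reduction to expectations.** Let $d_i=\log(\rho_i^*/\rho_i)$. Since $|\rho_i^*-\rho_i|\le C\delta$ and $\rho_i^*\ge a\delta$, we have
$$|d_i|\le e_i:=\log(1+C\delta/\rho_i).$$
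The same $e_i$ bounds $|d_i|$ after another point is deleted. As $\mathbb P(\rho_1\le t\delta)\le C\varepsilon t^m$, every moment of $e_1$ tends to zero.

We use the standard cone argument; see Biau and Devroye (2015). In any configuration, with ties allowed, deleting $x_j$ can change the $k$th neighbour distance of $x_i$ only if fewer than $k$ further points lie in the closed ball about $x_i$ of radius $\|x_i-x_j\|$. For given $i$, this holds for at most $k$ indices $j$. For given $j$, it holds for at most $k$ points $x_i$ in any cone with apex $x_j$ and angular diameter $\pi/3$, as one sees by considering the farthest of them.

Write $j\to i$ if deleting the $j$th point changes $\rho_i$ or $\rho_i^*$. This relation has bounded in-degrees and out-degrees. The Efron–Stein and Cauchy–Schwarz inequalities give
$$\operatorname{Var}\sum_id_i\le C\sum_j\mathbb E\Big(e_j^2+\sum_{i:\,j\to i}e_i^2\Big)\le CN\,\mathbb Ee_1^2=o(N).\tag{7}$$

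Next, $\|Y\|^s-\|X\|^s\to0$ in $L^2$. Let $w$ be its mean. The two sample moments differ by $w+o_{\mathbb P}(N^{-1/2})$, and the exact one equals $m/(s\tau)+O_{\mathbb P}(N^{-1/2})$. So we may take
$$b_N=m\,\mathbb Ed_1-\frac ms\log\Big(1+\frac{s\tau w}m\Big)=\mathbb E(U^*-U)+O(w^2),\tag{8}$$
where $U=\log[n\rho_1^mf(X)]$ and $U^*=\log[n(\rho_1^*)^mf(Y)]$. By (6), both $U$ and $U^*$ are bounded in every $L^p$.

**Step 2: removing the origin and the tails.** Let
$$\mathcal G=\{x:\|x\|^m\ge N^{-5/9},\ f(x)\ge N^{-5/9}\},\qquad h(x)=(nf(x))^{-1/m}.$$
On $\mathcal G$ we have $h(x)\le C\kappa\|x\|$, and $(\delta/h(x))^m=n\delta^mf(x)=O(\varepsilon)$. Let $W$ be uniform on $[-\frac12,\frac12]^m$ and put $g_t(x)=\mathbb Ef(x+tW)$. Then $g_\delta$ is a density, and $\mathbb P(Y=y)=\delta^mg_\delta(y)$ for $y\in\delta\mathbb Z^m$.

For $x\in\mathcal G$ we have $\|x\|^s=O(\log N)$. Hence, for any fixed $C$ and large $N$, the density $f$ extends holomorphically to the complex ball about $x$ of radius $C\|x\|/L$, and equals $f(x)(1+o(1))$ there. By Cauchy's estimates, $\partial^\nu f$ and $\partial^\nu g_\delta$ are $\widetilde O(f(x)\|x\|^{-|\nu|})$ on such balls. In particular, $g_\delta-f=\widetilde O(f\delta^2\|x\|^{-2})$ on $\mathcal G$.

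Fix a smooth non-decreasing function $\chi_0$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and put
$$\chi(x)=\chi_0(N^{5/9}\|x\|^m)\,\chi_0(N^{5/9}f(x)).$$
This function is supported in $\mathcal G$, and $\partial^\nu\chi=\widetilde O(\|x\|^{-|\nu|})$. Since $\|X\|^s$ has a gamma distribution and $\delta=o(N^{-1/m})$,
$$\mathbb P(\chi(X)<1)+\mathbb P(\chi(Y)<1)+\int(1-\chi)g_\delta=\widetilde O(N^{-5/9}).\tag{9}$$
Considering $j<m$ and $j\ge m$ separately, we also find
$$\int_{\mathcal G}f(x)(\delta/\|x\|)^jdx=\widetilde O(\delta^j+N^{-1}),\qquad j\ge1.\tag{10}$$

Suppose that $\partial^\nu\Phi=\widetilde O(\|x\|^{-|\nu|})$ on $\mathcal G$ for each $\nu$. Poisson summation, with $m+1$ integrations by parts and (10), gives
$$\mathbb E\,\chi(Y)\Phi(Y)=\int\chi\Phi g_\delta+\widetilde O(N^{-1}).\tag{11}$$
Taking $\Phi=\|x\|^s$ and $\Phi=f$, and using (9) and Hölder's inequality, we obtain
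$$w=\widetilde O(\delta^2+N^{-5/9}),\qquad\mathbb E\,\chi(Y)f(Y)=\int f^2+\widetilde O(\delta^2+N^{-5/9}).\tag{12}$$

**Step 3: the lattice term.** For $x\in\mathcal G$ let $\phi_{x,t}(z)=g_t(x+h(x)z)/f(x)$, and let $M_{x,t}(r)$ be its integral over $\{\|z\|\le r\}$. Put
$$\beta(x,t)=m\int_0^L\big[Q(M_{x,t}(r))-Q(Vr^m)\big]\frac{dr}r .$$
By Step 2, the function $\phi_{x,\delta}$ satisfies the hypotheses of Proposition 1 with $\eta=\delta/h(x)$, uniformly in $x$. Let $M_x^*$ be the corresponding lattice sum, and let $\beta^*(x)$ be the left side of (4).

Given $X=x$, the event $\rho_1>rh(x)$ has the probability that a binomial variable with $n$ trials and mean $M_{x,0}(r)$ is less than $k$. Given $Y=y$, the same holds for $\rho_1^*>rh(y)$, with mean $M^*_y(r)$. At $r=L$ these probabilities are $O(e^{-cL^m})$. For mean $u$, the binomial probability differs from $Q(u)$ by at most $u^2/n$.

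Any positive random variable $R$ satisfies $\mathbb E\log(R\wedge L)=\log L-\int_0^L\mathbb P(R\le r)\,dr/r$. We apply this conditionally, and use (9) and the $L^p$ bounds on $U$ and $U^*$ to get
$$\mathbb E(U^*-U)=\mathbb E\,\chi(Y)\beta^*(Y)+\Big[\mathbb E\,\chi(Y)\beta(Y,\delta)-\mathbb E\,\chi(X)\beta(X,0)\Big]+\widetilde O(N^{-5/9}).\tag{13}$$
By Proposition 1 with $\lambda=n\delta^mf(Y)$, (12) and bounded convergence,
$$\mathbb E\,\chi(Y)\beta^*(Y)=A_0\varepsilon\int f^2+(A_1+o(1))\,\omega(\varepsilon)\int f^{1+\theta}+o(N^{-1/2}).\tag{14}$$
Here we used $\widetilde O(\varepsilon\delta^2)=\widetilde O(\varepsilon^{1+2/m}N^{-2/m})=o(\omega(\varepsilon))$.

**Step 4: the smooth term.** For complex $(x',t)$ within distance $\|x\|/L$ of $(x,0)$, we have $\phi_{x',t}=1+o(1)$ on $\{\|z\|\le L\}$. Thus $\beta$ is holomorphic and bounded there, and (11) applies to $\Phi=\beta(\cdot,\delta)$. The bracket in (13) equals
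$$\int\chi(x)\big[\Psi(x,\delta)-\Psi(x,0)\big]dx+\widetilde O(N^{-1}),\qquad\Psi(x,t)=g_t(x)\beta(x,t).$$

We follow the usual bias expansion, as in Berrett et al. (2019). For $x\in\mathcal G$ and complex $t$ with $|t|\le\|x\|/L$,
$$M_{x,t}(r)=Vr^m\Big[\frac{g_t}f+\frac{h^2r^2\,\Delta g_t}{2(m+2)f}+\widetilde O(h^4\|x\|^{-4})\Big].$$
Expand $Q$ about $Vr^mg_t/f$ and use Frullani's integral. This yields
$$\Psi(x,t)=-g_t\log\frac{g_t}f-\gamma\,n^{-2/m}g_t^{-2/m}\Delta g_t+\widetilde O(fh^4\|x\|^{-4}),\qquad\gamma=\frac{\Gamma(k+2/m)}{2(m+2)V^{2/m}\Gamma(k)}.\tag{15}$$
The second term is $\widetilde O(fh^2\|x\|^{-2})$. All three terms are even and holomorphic in $t$, so Cauchy's estimates control their increments from $t=0$ to $t=\delta$.

The increment of the first term is $f-g_\delta+\widetilde O(f\delta^4\|x\|^{-4})$. By (9) and (10), its integral against $\chi$ is $\widetilde O(\delta^4+N^{-5/9})$.

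The other two increments are $\widetilde O(fh^2\delta^2\|x\|^{-4})$. If $m\le4$, this is $\widetilde O(fh^m\|x\|^{-m})=\widetilde O(N^{-1}\|x\|^{-m})$, whose integral over $\mathcal G$ is $\widetilde O(N^{-1})$.

If $m\ge5$, we use $g_t=f+t^2\Delta f/24+\cdots$ to write their sum as
$$\delta^2n^{-2/m}\Big[-\frac\gamma{24}\Theta+\widetilde O(\kappa^2f^{1-2/m}\|x\|^{-4})\Big],\qquad\Theta=f^{-2/m}\Delta^2f-\frac2mf^{-1-2/m}(\Delta f)^2 .$$
Both $\Theta$ and $f^{1-2/m}\|x\|^{-4}$ are integrable, so it remains to check that $-\frac\gamma{24}\int\Theta=A_2$.

Green's formula gives $\int f^{-2/m}\Delta^2f=\int\Delta f\,\Delta(f^{-2/m})$, because the boundary terms on a small sphere of radius $r$ are $O(r^{m+s-4})$. Put $q=1-2/m$, $\sigma=(s+m-2)/s$ and $u=q\tau\|x\|^s$. Differentiating, we get
$$\int\Theta=\frac{2s^4\tau^2}{m-2}\int f^q\|x\|^{2s-4}(u-q\sigma)(2\sigma-u)\,dx .$$
Under the density proportional to $f^q\|x\|^{2s-4}$, the variable $u$ has the standard gamma distribution of shape $b=2+(m-4)/s$. The mean of $(u-q\sigma)(2\sigma-u)$ is therefore
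$$(b-q\sigma)(2\sigma-b)-b=-\frac{2(s-1)(s-2)}{s^2},$$
which gives the required value.

We have shown that the bracket in (13) equals $(A_2+o(1))\delta^2N^{-2/m}+\widetilde O(\delta^4+N^{-5/9})$. By (12), the same error bound covers $w^2$. Since $\delta^4=\varepsilon^{4/m}N^{-4/m}$, this error is $o(\omega(\varepsilon)+N^{-1/2})$. The theorem follows from (8), (13) and (14). ∎

**Remark 1.** For $m\le7$ we have $\widetilde O(\delta^2)=o(\omega(\varepsilon)+N^{-1/2})$. By (12), Theorem 2 then holds for the estimator $\widehat H_{N,k}$ itself.

## 5 The level of the test for $GG(m,s)$

Let $t_{N,\alpha}$ be the $\alpha$-quantile of $T_{N,k}$ under the null hypothesis. We call a sequence $\delta=\delta_N$ *admissible* if
$$\mathbb P\big(T^{\delta'}_{N,k}\le t_{N,\alpha}\big)\to\alpha\qquad\text{for every }\alpha\in(0,1)\text{ and every sequence }0<\delta'_N\le\delta_N .$$
As every $\alpha$ is included, it does not matter which tail is used for rejection.

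**Theorem 3.** The sequence $\delta_N$ is admissible if
$$N\varepsilon^k\to0,\qquad\sqrt N\,\omega(\varepsilon)\to0,\qquad\delta^2N^{1/2-2/m}\to0,\tag{16}$$
that is, if $\delta_N=o(\delta_N^*)$ with $\delta_N^*$ as in Section 1. These conditions are also necessary when $m\le16$ or $s\notin\{1,2\}$.

If $a$ is such that $A_0=0$, the same statements hold for $T^{\delta,a}_{N,k}$, with the first condition weakened to $\varepsilon\to0$.

*Proof.* Let $B$ count the sets of $k+1$ observations that have a common rounded value. As $\delta\to0$ we have $\sum_y\mathbb P(Y=y)^{j+1}\asymp\delta^{mj}$. For $\varepsilon\le1$ it follows that
$$\mathbb EB\asymp N\varepsilon^k,\qquad\mathbb EB^2\le(\mathbb EB)^2+C\,\mathbb EB .$$
If $N\varepsilon^k\not\to0$, then along a subsequence we can decrease $\delta$ until $N\varepsilon^k$ is a positive constant. By the second moment method, $\mathbb P(T^\delta_{N,k}=-\infty)$ then stays away from zero, and admissibility fails for small $\alpha$.

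Suppose now that $N\varepsilon^k\to0$. Then $T^\delta_{N,k}=T^{\delta,1}_{N,k}$ with probability tending to one, and $\sqrt NA_0\varepsilon\to0$. Let $u_N$ and $v_N$ be the second and third quantities in (16). By Theorem 2 and Lemma 4 in Appendix A, the level is preserved on the grid $\delta\mathbb Z^m$ exactly when
$$\Big(A_1\int f^{1+\theta}+o(1)\Big)u_N+(A_2+o(1))\,v_N\to0 .\tag{17}$$
The conditions (16) pass to smaller sequences, so they are sufficient.

For necessity, there are three cases.

1. If $m\le4$, then $v_N\to0$ automatically, and (17) gives $u_N\to0$.
2. If $m\ge5$ and $A_2\ne0$, we apply (17) to both $\delta$ and $\delta/2$. Halving $\delta$ replaces $(u_N,v_N)$ by $(u_N/16,v_N/4)$. The limiting linear system is invertible, so $u_N,v_N\to0$.
3. If $5\le m\le16$ and $A_2=0$, then $v_N\le\sqrt{u_N}$, and (17) again forces $u_N,v_N\to0$.

For $T^{\delta,a}_{N,k}$ with $A_0=0$, the criterion (17) applies whenever $\varepsilon\to0$. If $\varepsilon\not\to0$, the smaller sequence defined by $\varepsilon'=\min(\varepsilon,1/\log N)$ violates the second condition, so $\delta_N$ is not admissible. ∎

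**Remark 2.** For $k\ge2$, the constant $A_1$ is negative when $m\le3$ and positive when $m\ge4$. For $m=4$ the sign comes from $\zeta(1/2)<0$. In low dimensions, rounding thus moves the statistic in the same direction as a departure from the null hypothesis. For example, let $m=k=3$ and $\delta=N^{-0.45}$. With probability tending to one, no third neighbour distance vanishes, and yet the lower-tail test rejects the true hypothesis.

## 6 Numerical values

The following values are computed from the formulas above.

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $K_m$ | $0.333$ | $2.541$ | $2.085$ | $-12.18$ | $21.59$ |
| $A_1$ for $k=3$ | $-0.083$ | $-0.159$ | $-0.060$ | $0.211$ | $0.162$ |
| $a_m$ | $0.159$ | $0.270$ | $0.329$ | $0.226$ | not needed |

In closed form, $a_1=1/(2\pi)$ and $a_2=2\sqrt\pi/\Gamma(1/4)^2$. For $m\le4$, replacing zero distances by $a_m\delta$ gives $k=1$ the tolerance shown in the last column of the table in Section 1.

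The constant $1/(2\pi)$, and its connection with zeta functions, are known from corrected trapezoidal rules for logarithmic singularities; see Wu and Martinsson (2020) and the references therein. The additional factor $e^{-1/2}$ in $a_4$ comes from the quadratic term (2).

## A The scale of the null distribution

Here we show that a shift of the statistic affects the level precisely when it is not $o(N^{-1/2})$. The device of conditioning on shielded clusters follows Avram and Bertsimas (1993).

**Lemma 4.** Let $T_N'=T_{N,k}+b_N+o_{\mathbb P}(N^{-1/2})$ with $b_N$ non-random, and let $\alpha\in(0,1)$. Then $\mathbb P(T'_N\le t_{N,\alpha})\to\alpha$ if and only if $\sqrt Nb_N\to0$.

*Proof.* We show that $\sqrt N(T_{N,k}-c_N)$ is tight for suitable constants $c_N$, and that every subsequential limit has a continuous, strictly increasing distribution function $F$. This suffices: along a further subsequence with $\sqrt Nb_N\to b\in[-\infty,\infty]$, the probability tends to $F(F^{-1}(\alpha)-b)$.

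For tightness, repeat (7) with $d_i=\log(N\rho_i^m)$. As $e_i$ take the sum of the absolute values of this quantity for the $k$th and $(k+1)$th neighbours. By (6), $\operatorname{Var}\widehat H_{N,k}=O(1/N)$. The moment term is a constant plus $O_{\mathbb P}(N^{-1/2})$.

Now put $h=N^{-1/m}$, and place at least $cN$ disjoint balls of radius $6h$, with centres $z_j$, in the unit ball. Call $j$ *good* if the following conditions hold.

1. Exactly $k+1$ observations, called a cluster, lie within distance $h$ of $z_j$.
2. No other observation lies within distance $5h$ of $z_j$.
3. Every point of the sphere of radius $5h$ about $z_j$ has at least $k+1$ observations within distance $h$.

These conditions can be enforced by prescribing the counts in finitely many cells, each of probability comparable to $1/N$. So each $j$ is good with probability at least $c$. Moving one observation changes the number of good indices by at most two. By the Efron–Stein inequality, at least $cN$ indices are good with probability tending to one.

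Let $j$ be good. An observation $x$ outside its cluster has $k$ neighbours within distance $\|x-z_j\|-4h$, so none of its $k$ nearest neighbours belongs to the cluster. The $k$ nearest neighbours of a point of the cluster are the other points of the cluster.

Let $\mathcal F$ be generated by the set of good indices, the labels in their clusters and the positions of all other observations. Given $\mathcal F$, the cluster points are independent, with densities proportional to $f$ on their balls. Thus $N\widehat H_{N,k}$ is an $\mathcal F$-measurable variable plus a sum of conditionally independent terms $m\sum_{i\in\text{cluster}}\log(\rho_i/h)$. As $f$ is bounded above and below on the unit ball, these terms have bounded third absolute moments, and variances bounded away from zero.

The sample moment differs from its conditional mean by $o_{\mathbb P}(N^{-1/2})$, because $\|x\|^s$ varies by $o(1)$ on each small ball. By the Berry–Esseen theorem, applied conditionally on $\mathcal F$, every subsequential limit of $\sqrt N(T_{N,k}-c_N)$ is a mixture of normal distributions with variances in a fixed interval $[c,C]$. Its distribution function is therefore continuous and strictly increasing. ∎
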